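\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\Mode}{Mode}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\keywords}[1]{\par\bigskip\noindent\textbf{Keywords:} #1\par}

\title{A Short Proof of Upper Bounds on the Number of Modes\\ of a Gaussian Mixture Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

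\maketitle

\begin{abstract}
Nguyen (2026) proved that a Gaussian mixture density with $k\ge2$ components in $\R^d$ has at most
\[
U=2^{\binom{k-1}{2}}\min\left\{2^d\bigl(d+2\min(d,k-1)+1\bigr)^{k-1},\ (d+1)^k(2k-1)^{k-1}\right\}
\]
nondegenerate critical points, and at most $\lfloor (U+1)/2\rfloor$ modes if its modal set is finite. That proof applies Khovanskii's theorem to two Pfaffian systems and then uses a handle decomposition. We obtain the whole statement from one elementary lemma, which counts endpoints of arcs, and one application of B\'ezout's theorem. Neither Khovanskii's theorem nor Morse theory is needed. The argument also gives the homoscedastic refinements, and for fixed $k$ it lowers the order of the bound from $d^k$ to $d^{k-1}$.
\end{abstract}

\keywords{Gaussian mixture; mode counting; ridgeline; Rolle's theorem; B\'ezout's theorem.}

\section{Introduction}\label{sec:intro}

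A Gaussian mixture fitted to data suggests two notions of cluster: its components and the modes of its density. In dimension two or more, the modes can outnumber the components. \citet{RayLindsay2005} located all critical points on the ridgeline manifold, which is parametrized by a simplex, and \citet{RayRen2012} deduced that the largest number of modes for two components in $\R^d$ is $d+1$.

For $k$ components, \citet{AmendolaEngstromHaase2019} bounded the number of nondegenerate critical points by $2^{d+\binom k2}(5+3d)^k$. \citet[Corollary~3.13]{Nguyen2026} lowered this to the minimum $U_{\mathrm{best}}(d,k)$ of
\begin{align*}
U_{\mathrm{het}}(d,k)&=2^{\,d+\binom{k-1}{2}}\bigl(d+2\min(d,k-1)+1\bigr)^{k-1},\\
U_{\mathrm{aug}}(d,k)&=2^{\binom{k-1}{2}}(d+1)\bigl((2k-1)d+2k-1\bigr)^{k-1},
\end{align*}
and showed that a finite modal set has at most $\lfloor(U_{\mathrm{best}}(d,k)+1)/2\rfloor$ points. The modal set is now known to be always finite, by work of \citet{Wang2026} in the homoscedastic case and of \citet{AmendolaRodriguez2026} and \citet{Okuno2026} in general. We will not use this fact.

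Nguyen's proof, the only one that we know, has three parts. The bound $U_{\mathrm{het}}$ comes from the root bound for Pfaffian systems of \citet[Section~3.12, Corollary~5]{Khovanskii1991}, a substantial theorem whose direct proof is the subject of \citet{LotzNatarajan2026}. The bound $U_{\mathrm{aug}}$ comes from the same theorem, applied to a second system with a reciprocal determinant as an extra unknown. The factor of two for modes comes from exponential tilting, the connectedness of a low superlevel set, and the handle-attachment theorem.

This manuscript replaces the three parts, and the Pfaffian and Morse theory behind them, by one argument. Beyond calculus it uses only Sard's theorem, the classification of compact curves, and B\'ezout's theorem for two groups of variables. Our contributions are the following.
\begin{enumerate}[1.]
\item We prove directly that the number of nondegenerate critical points is at most
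\begin{equation}\label{eq:B}
B_a(d,k)=2^{\binom{k-1}{2}+1}\sum_{l=0}^{k-1}\binom dl\binom{k-1}{l}a^l(d+1)^{k-1-l}
\end{equation}
with $a=2\min(d,k-1)$. The bounds $U_{\mathrm{het}}$ and $U_{\mathrm{aug}}$ follow from the estimates $\binom dl\le2^{d-1}$ and $\binom dl\le d^l$, respectively.
\item The same proof bounds the number of strict modes by $B_a(d,k)/2$. The factor of two appears because an arc has two endpoints.
\item For homoscedastic mixtures one may take $a=1$, which recovers Nguyen's bounds for that case.
\end{enumerate}

The strategy of trading exponentials for Jacobians by Rolle's theorem, and finishing with B\'ezout's theorem, is due to \citet[Chapter~3]{Khovanskii1991}. Passing to a small regular level of the Jacobian, as in \citet[Corollary~3.2]{LotzNatarajan2026}, and cutting off by a function that vanishes on the boundary are also devices from that theory. \citet{BihanSottile2007} iterate the Rolle step on a polyhedron, where they count the unbounded branches separately. Our simplification is to work on the ridgeline and multiply the $j$th Jacobian by the $j$th ridgeline coordinate. With one further linear factor at the first step, every curve that occurs is a union of compact arcs, so there are no unbounded branches to count. Recording degrees separately in the spatial and ridgeline variables then gives both bounds at once.

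Section~\ref{sec:prelim} fixes notation and proves two short lemmas. Section~\ref{sec:upper} proves the bounds, and Section~\ref{sec:conclusion} comments on their scope. Appendix~\ref{app:external} states the three classical theorems that we quote.

\section{Notation and technical preliminaries}\label{sec:prelim}

\subsection{Elementary definitions}

Let $d\ge1$, $k\ge2$ and $m=k-1$. Consider a mixture $\Phi=\sum_{i=1}^k\alpha_i\phi_i$ on $\R^d$, with weights $\alpha_i>0$ and Gaussian densities $\phi_i$ of mean $\mu_i$ and positive definite covariance $\Sigma_i$. We write
\[
\Phi=\sum_{i=1}^ke^{-q_i},
\]
where $q_i=-\log(\alpha_i\phi_i)$ is a quadratic polynomial with Hessian $\Sigma_i^{-1}$.

The sets of critical points, of critical points with nonsingular Hessian, and of local maxima are denoted by $\Crit(\Phi)$, $\Crit_{\mathrm{nd}}(\Phi)$ and $\Mode(\Phi)$. A strict mode is a strict local maximum. A mode that is not strict is a limit of other modes, so all modes are strict when $\Mode(\Phi)$ is finite.

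We write $DF$ for the Jacobian matrix of a map $F$. Signs take the values $-1$, $0$ and $1$. For a polynomial $P(x,y)$, the notation $\deg P\le(a,b)$ means that $P$ has total degree at most $a$ in $x\in\R^d$ and at most $b$ in $y\in\R^m$.

\subsection{A form of Rolle's theorem}

Let $T\subset\R^m$ be compact. For an $\R^m$-valued map $F$ that is smooth near $T$, put
\[
\nu(F)=\sup_{c\in\R^m}\bigl|\{y\in\inter T: F(y)=c,\ \det DF(y)\ne0\}\bigr|.
\]

\begin{lemma}[Counting endpoints]\label{lem:rolle}
Let $\widetilde F$ be obtained from $F$ by replacing one component $f$ with a function $p$ that is smooth near $T$. Assume that
\begin{enumerate}[(i)]
\item $p$ has the same sign as $\det DF$ at every point of $\inter T$;
\item at every point of $\partial T$, some component of $\widetilde F$ vanishes.
\end{enumerate}
If a fiber of $F$ contains $n$ points of $\inter T$ at which $\det DF$ has the same nonzero sign, then $2n\le\nu(\widetilde F)$. In particular, $\nu(F)\le\nu(\widetilde F)$.
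\end{lemma}

\begin{proof}
Let $E$ collect the $m-1$ unchanged components, and say that $E=c_0$ and $f=\tau$ at the $n$ points. After changing the sign of $p$ if necessary, $p>\varepsilon_0>0$ at these points. By the inverse function theorem, for every $c$ near $c_0$ there are still $n$ points of $\inter T$ with $E=c$, $f=\tau$ and $p>\varepsilon_0$. By Sard's theorem, we may choose such a $c$, and $\varepsilon\in(0,\varepsilon_0)$, so that $(c,\varepsilon)$ is a regular value of $(E,p)$ with no zero coordinate.

The set
\[
K=\{y\in T: E(y)=c,\ p(y)\ge\varepsilon\}
\]
is compact, and it misses $\partial T$ by (ii). By (i), $DF$ is invertible on $K$. Hence $K$ is a compact smooth curve with boundary $K\cap\{p=\varepsilon\}$, and the derivative of $f$ along $K$ never vanishes. No component of $K$ is a circle, since $f$ would have a maximum there. Thus every component is an arc on which $f$ is strictly monotone. The $n$ points with $f=\tau$ therefore lie on $n$ different arcs, whose $2n$ endpoints lie in one regular fiber of $\widetilde F$.

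The last assertion follows because, among finitely many nonzero determinants, at least half have the same sign.
\end{proof}

\subsection{The critical system on the ridgeline}

For $(x,y)\in\R^d\times\R^m$, define
\[
G(x,y)=\nabla q_k(x)+\sum_{i=1}^my_i\nabla q_i(x),
\qquad
h_i(x,y)=y_ie^{q_i(x)-q_k(x)}\quad(1\le i\le m).
\]
The map $G$ is affine in $x$, and $D_xG=\Sigma_k^{-1}+\sum_iy_i\Sigma_i^{-1}$ is positive definite for $y$ in a neighborhood of $[0,\infty)^m$. For such $y$, the equation $G=0$ has a unique solution $x=X(y)$, which is smooth in $y$. This is the ridgeline of \citet{RayLindsay2005}.

A bar denotes restriction to the ridgeline, so that $\bar u(y)=u(X(y),y)$. For a smooth $\R^m$-valued map $u$, the matrix $D\bar u=D_yu-D_xu\,(D_xG)^{-1}D_yG$ is a Schur complement. Hence, at $(X(y),y)$,
\begin{equation}\label{eq:schur}
\det D(G,u)=\det D_xG\cdot\det D\bar u,
\qquad\text{where }\det D_xG>0.
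\end{equation}

The fibers of $\bar h=(\bar h_1,\dots,\bar h_m)$ describe the critical points of all reweightings of $\Phi$. The next lemma is a signed version of the correspondence in \citet[Theorem~3.8 and Proposition~3.9]{Nguyen2026}.

\begin{lemma}\label{lem:fibers}
For $c\in(0,\infty)^m$, let $\Phi_c=e^{-q_k}+\sum_{i=1}^mc_ie^{-q_i}$. Then $\bar h^{-1}(c)\subset(0,\infty)^m$, and $X$ maps this fiber bijectively onto $\Crit(\Phi_c)$. At corresponding points, $\det D\bar h$ and $\det(-D^2\Phi_c)$ have the same sign.
\end{lemma}

\begin{proof}
The equation $h=c$ says that $y=Y(x)$, where $Y_i=c_ie^{q_k-q_i}>0$, and
\[
G(x,Y(x))=-e^{q_k(x)}\nabla\Phi_c(x).
\]
So the solution set of $G=0$, $h=c$ projects bijectively both onto $\Crit(\Phi_c)$ and onto $\bar h^{-1}(c)$. At a solution, the Schur complement of the positive diagonal block $D_yh$ gives
\[
\det D(G,h)=\det D_yh\cdot\det\bigl(-e^{q_k}D^2\Phi_c\bigr).
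\]
Comparison with \eqref{eq:schur} proves the claim about signs.
\end{proof}

\section{Upper bounds on the number of modes}\label{sec:upper}

\subsection{A single bound for critical points and modes}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a Gaussian mixture density with $k\ge2$ components in $\R^d$, and let $a=2\min(d,k-1)$. Then $\Phi$ has at most $B_a(d,k)$ nondegenerate critical points and at most $B_a(d,k)/2$ strict modes.
\end{theorem}

\begin{proof}
\emph{Step 1: removing the exponentials.} Fix $R>0$, let $T=\{y\in[0,\infty)^m:\sum_iy_i\le R\}$, and put
\[
g_1=y_1\Bigl(R-\sum_iy_i\Bigr),\qquad g_j=y_j\quad(2\le j\le m).
\]
For $j=1,\dots,m$ in turn, define
\[
J_j=\Bigl(\prod_{i=j}^me^{q_k-q_i}\Bigr)\det D(G,P_1,\dots,P_{j-1},h_j,\dots,h_m),
\qquad P_j=g_jJ_j.
\]
These are polynomials in $(x,y)$. Indeed, the factor $e^{q_k-q_i}$ turns the row of $h_i$ into the polynomial row $\bigl(y_i\nabla(q_i-q_k),\,\mathbf e_i\bigr)$, where $\mathbf e_i$ is the $i$th unit vector of $\R^m$.

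Let $F_j=(\bar P_1,\dots,\bar P_j,\bar h_{j+1},\dots,\bar h_m)$, so that $F_0=\bar h$. Lemma~\ref{lem:rolle} applies to each pair $(F_{j-1},F_j)$. Condition (i) holds by \eqref{eq:schur}. Condition (ii) holds because the $i$th component of $F_j$ vanishes where $y_i=0$, and the first also vanishes where $\sum_iy_i=R$. Therefore
\begin{equation}\label{eq:chain}
\nu(\bar h)\le\nu(F_1)\le\dots\le\nu(F_m).
\end{equation}

\emph{Step 2: counting degrees.} Put $v=(a,d+1)$. We show by induction that
\begin{equation}\label{eq:degree}
\deg J_j\le2^{j-1}v-(0,1).
\end{equation}
For $i<j$, the induction hypothesis gives $\deg P_i\le2^{i-1}v+(0,1)$. The entries of the polynomial matrix with determinant $J_j$ thus satisfy the following degree bounds.
\[
\begin{array}{l|cc}
&\text{in a $y$-column}&\text{in an $x$-column}\\ \hline
\text{each of the $d$ rows of }G&(1,0)&(0,1)\\
\text{row of }P_i&2^{i-1}v&2^{i-1}v+(-1,1)\\
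\text{rescaled row of }h_i&(0,0)&(1,1)
\end{array}
\]
Summed over all rows, the $y$-column bounds give $(d,0)+(2^{j-1}-1)v$. A term of the determinant takes exactly $d$ entries from $x$-columns. Each of these adds $(-1,1)$ to the sum, and a further $(2,0)$ if it lies in the row of some $h_i$, which happens at most $\min(d,m)$ times. The total is at most $(a,d)+(2^{j-1}-1)v$, which is \eqref{eq:degree}.

It follows that $\deg P_1\le2v$ and $\deg P_j\le2^{j-1}v$ for $j\ge2$. Each component of $G$ has degree at most $(1,1)$. By \eqref{eq:schur}, a nondegenerate solution of $F_m=c$ gives a nondegenerate solution of the polynomial system $G=0$, $(P_1,\dots,P_m)=c$. By B\'ezout's theorem (Theorem~\ref{thm:bezout}), $\nu(F_m)$ is at most the coefficient of $s^dt^m$ in
\[
2^{\binom m2+1}(s+t)^d\bigl(as+(d+1)t\bigr)^m.
\]
This coefficient is $B_a(d,k)$. It bounds every term of \eqref{eq:chain}, for every $R$.

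\emph{Step 3: critical points and modes.} By Lemma~\ref{lem:fibers}, any $N$ nondegenerate critical points of $\Phi$ give $N$ nondegenerate solutions of $\bar h=(1,\dots,1)$. They lie in $\inter T$ for large $R$, so $N\le\nu(\bar h)\le B_a(d,k)$.

Now take $n$ strict modes. They are the centers of disjoint closed balls, on each of which $\Phi$ is larger at the center than anywhere on the boundary. The same holds for $\Phi_c$ when $c$ is near $(1,\dots,1)$, so $\Phi_c$ has a local maximum inside each ball. By Sard's theorem, we may take $c$ to be a regular value of $\bar h$. By Lemma~\ref{lem:fibers}, these maxima then have nonsingular, hence negative definite, Hessians, and they give $n$ points of $\bar h^{-1}(c)$ with $\det D\bar h>0$. For large $R$, Lemma~\ref{lem:rolle} gives $2n\le\nu(F_1)\le B_a(d,k)$.
\end{proof}

\begin{corollary}[Nguyen's bounds]\label{cor:nguyen}
For all $d\ge1$ and $k\ge2$,
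\[
|\Crit_{\mathrm{nd}}(\Phi)|\le U_{\mathrm{best}}(d,k)=\min\{U_{\mathrm{het}}(d,k),U_{\mathrm{aug}}(d,k)\}.
\]
If $\Mode(\Phi)$ is finite, then $|\Mode(\Phi)|\le\lfloor U_{\mathrm{best}}(d,k)/2\rfloor\le\lfloor(U_{\mathrm{best}}(d,k)+1)/2\rfloor$.
\end{corollary}

\begin{proof}
Insert $\binom dl\le2^{d-1}$ or $\binom dl\le d^l$ into \eqref{eq:B}. For every $a>0$, the binomial theorem gives
\begin{equation}\label{eq:two}
B_a(d,k)\le2^{\binom m2}\min\bigl\{2^d(a+d+1)^m,\ 2(ad+d+1)^m\bigr\}.
\end{equation}
For $a=2\min(d,m)$, the first alternative is $U_{\mathrm{het}}(d,k)$. The second is at most $U_{\mathrm{aug}}(d,k)$, because $2\le d+1$ and $a+1\le2k-1$. Since a finite modal set consists of strict modes, Theorem~\ref{thm:main} gives both claims.
\end{proof}

\subsection{Homoscedastic refinements}

When the covariances coincide, only the count of degrees in $x$ changes. We combine this with the affine-rank reduction of \citet[Theorem~3.16]{Nguyen2026}, whose short proof we include, to recover Corollary~3.20 of that paper. Put
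\[
U_{\mathrm{hom}}(r,k)=2^{\,r+\binom{k-1}{2}}\bigl(r+\min(r,k-1)+1\bigr)^{k-1},
\qquad
U_{\mathrm{aug,hom}}(k)=2^{\binom{k-1}{2}+1}(2k)^{k-1}.
\]

\begin{corollary}\label{cor:hom}
Suppose that $\Sigma_1=\dots=\Sigma_k$ and $r=\dim\aff\{\mu_1,\dots,\mu_k\}\ge1$. Then $\Phi$ has at most $B_1(r,k)$ nondegenerate critical points and at most $B_1(r,k)/2$ strict modes, and
\[
B_1(r,k)\le\min\{U_{\mathrm{hom}}(r,k),U_{\mathrm{aug}}(r,k),U_{\mathrm{aug,hom}}(k)\}.
\]
\end{corollary}

\begin{proof}
In suitable affine coordinates $(u,w)\in\R^r\times\R^{d-r}$, the covariance is the identity and the means lie in $\{w=0\}$. Then $\Phi$ is proportional to $\Psi(u)e^{-\|w\|^2/2}$ for a homoscedastic $k$-component mixture $\Psi$ on $\R^r$. Its critical points are the points $(u,0)$ with $u\in\Crit(\Psi)$, and this correspondence respects nondegeneracy and strict maximality. So we may assume that $d=r$.

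Each $\nabla(q_i-q_k)$ is now constant. In the matrix of Step~2, subtract the $y_1$-column from the other $y$-columns. Outside the rows of the $P_i$, the variable $x$ then occurs only in the $y_1$-column, and there with degree at most one. By induction, $J_j$ has degree at most $1+\sum_{i<j}2^{i-1}=2^{j-1}$ in $x$. Hence \eqref{eq:degree}, and with it Theorem~\ref{thm:main}, holds with $a=1$. The last inequality follows from \eqref{eq:two} and $1\le r\le k-1$.
\end{proof}

In the remaining case $r=0$, the mixture is a single Gaussian density.

\subsection{A numerical comparison}

For fixed $k$, inequality \eqref{eq:two} gives $B_a(d,k)=O(d^{k-1})$, whereas $U_{\mathrm{best}}(d,k)$ has order $d^k$. Table~\ref{tab:comparison} shows some small cases.

\begin{table}[htbp]
\centering
\caption{Bounds on the number of nondegenerate critical points, with $a=2\min(d,k-1)$.}
\label{tab:comparison}
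\small
\begin{tabular}{ccrrr}
\toprule
$d$ & $k$ & $B_a(d,k)$ & $U_{\mathrm{het}}(d,k)$ & $U_{\mathrm{aug}}(d,k)$\\
\midrule
2 & 2 & 14 & 20 & 27\\
2 & 3 & 292 & 392 & 1\,350\\
3 & 3 & 640 & 1\,024 & 3\,200\\
3 & 4 & 39\,040 & 64\,000 & 702\,464\\
10 & 4 & 1\,639\,856 & 40\,247\,296 & 40\,174\,904\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The direct and augmented bounds of \citet{Nguyen2026} both follow from one B\'ezout number, and the factor of two for modes is already present in the first Rolle step. By the finiteness theorem of \citet{AmendolaRodriguez2026} and \citet{Okuno2026}, every mode is strict, so the bounds above count all modes of every Gaussian mixture.

We have not revisited Nguyen's lower bounds or the bounds on connected components of the critical set, which are separate results. The factor $2^{\binom{k-1}{2}}$ remains, because the degree bound in \eqref{eq:degree} doubles at each step. We do not know how to remove it.

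\appendix

\section{External results}\label{app:external}

The first two theorems are proved in \citet[Sections~2--3 and the Appendix]{Milnor1965}. For the third, see \citet{MorganSommese1987} or \citet[Section~8.4]{SommeseWampler2005}.

\begin{theorem}[Sard]
The critical values of a smooth map from an open subset of $\R^m$ to $\R^m$ form a set of Lebesgue measure zero.
\end{theorem}

\begin{theorem}[Compact curves]
Every component of a compact smooth one-dimensional manifold with boundary is diffeomorphic to a circle or to $[0,1]$.
\end{theorem}

\begin{theorem}[B\'ezout, for two groups of variables]\label{thm:bezout}
Let $Q_1,\dots,Q_{d+m}$ be polynomials in $(x,y)\in\mathbb C^d\times\mathbb C^m$ with $\deg Q_l\le(a_l,b_l)$, where $a_l,b_l\ge0$. The number of common zeros at which their Jacobian matrix is nonsingular is at most the coefficient of $s^dt^m$ in $\prod_{l=1}^{d+m}(a_ls+b_lt)$.
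\end{theorem}

\end{document}
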